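# Exact Approachability and the Folk Theorem with Finite Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Folk Theorem can hold in a game and yet fail there for finite automata. Our example has three players, integer payoffs and no strictly individually rational payoff. For each discount factor $\delta\ge 3/4$, all feasible and individually rational payoffs are subgame-perfect, but finite automata sustain only one of them unless $1/\delta$ is an algebraic integer. The cause is a limit on exact approachability. In a family of games with an integer parameter $R\ge4$, a finite automaton with enough actions can force a nonzero discounted average with probability one if and only if $1/\delta$ is an algebraic integer with Mahler measure below $(R+1)/(R-1)$. Lehmer's conjecture for real algebraic integers is therefore equivalent to a statement about repeated games. We also show that, for each $\delta\in[1/3,2/5]$ and almost every game in an open set of $2\times2$ games, the equilibrium payoffs of finite automata are not dense in the subgame-perfect payoffs.

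*Journal of Economic Literature* Classification Numbers: C72; C73

Keywords: Approachability; Repeated Games; Finite Automata; Mahler Measure.

## 1 Introduction

Carmona and Sabourian (2021), henceforth CS, extend Blackwell's (1956) approachability theorem to discounting and deduce a Folk Theorem with finite automata (their Theorem 4). Suppose that the set of feasible and individually rational payoffs has nonempty interior. Then, for each $\varepsilon>0$ and all $\delta$ close to 1, each point of that set is within $\varepsilon$ of the payoff of a subgame-perfect equilibrium (SPE) in finite automata. The automata may mix, only realized actions are observed, and there is no public randomization.[^1]

Some hypothesis is needed, as Fudenberg and Maskin (1986) and Forges, Mertens, and Neyman (1986) show. In their examples, however, the Folk Theorem fails for all strategies. One could still hope that finite automata approximate whatever unrestricted strategies sustain. Kalai and Stanford (1988) prove this, at every discount factor, when the automata need only form an $\varepsilon$-equilibrium.

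In this paper, we show that the statement is false for exact equilibria, both as $\delta\to1$ and at a fixed $\delta$. A player who mixes must be exactly indifferent, so the others may have to deliver a prescribed discounted payoff whatever he does. This is an approachability problem with no error allowed. Our main result determines, for a family of such problems, the discount factors at which a finite automaton with enough actions can solve it. The answer is a sharp threshold on the Mahler measure of $1/\delta$.

The proof follows the payoff that remains to be delivered, as in Abreu, Pearce, and Stacchetti (1990). An unrestricted strategy only has to keep this number bounded. A finite automaton must keep all of its algebraic conjugates bounded, an idea familiar from periodic expansions in non-integer bases (Schmidt (1980)). The conjugates form a linear control system in which the opponent chooses the gain. We analyze it with the quadratic identity behind the results of Elia and Mitter (2001) and Fu and Xie (2005), who relate the tolerable uncertainty in a gain to the product of the unstable eigenvalues.

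Section B applies this to the Folk Theorem. It gives a three-player game in which patient players can obtain every feasible and individually rational payoff, while finite automata obtain a single payoff for all but countably many $\delta$. With one transcendental parameter, the collapse occurs for every $\delta$. This game is nongeneric. Section C gives a generic failure, at fixed discount factors in $[1/3,2/5]$, in $2\times2$ games that satisfy the hypothesis of CS.

The closest earlier result that we know is due to Cavounidis, Ghosh, Hörner, Solan, and Takahashi (2025). They show that a profile that is an SPE for all large $\delta$ at once can mix only among actions with equal stage payoffs. Our automata face no such robustness requirement: their size, transitions and real mixing probabilities may all be tailored to $\delta$.

[^1]: Barlo, Carmona, and Sabourian (2016) obtain related results for bounded recall.

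## 2 Exact approachability with finite automata

We use the model of CS with a scalar, deterministic signal. Fix a real number $R>2$ and a finite set $I\subset\mathbb Z$ containing $0$. In each period, player 1 chooses a quantity $i\in I$ and player 2 simultaneously chooses a price $j\in J=\{1,2,R\}$. Both then observe the signal $x=ij$.

A strategy assigns a mixed action to each finite sequence of signals. It is a *finite automaton* if it is generated by a finite set of states, an initial state, a mixed action for each state, and a function that gives the next state from the current state and signal.

By Theorem 2 of CS, a closed convex set is approachable with discounting if and only if, for each mixed action $q$ of player 2, it contains an expected signal that player 1 can produce against $q$. Here these signals form the interval $(\sum_j q_jj)\,\mathrm{co}(I)$. Thus a point is approachable with discounting if and only if it belongs to $\mathrm{co}(I)$. That notion allows an error that vanishes as $\delta\to1$. The following one allows none.

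**Definition 1 (Exact approachability)** *Let $\delta\in(0,1)$. A point $y\in\mathbb R$ is* exactly $\delta$-approachable *if player 1 has a strategy $f$ such that, against every strategy of player 2,*
$$(1-\delta)\sum_{t=1}^\infty\delta^{t-1}x_t=y\quad\text{with probability one.}$$
*It is* finitely $\delta$-approachable *if $f$ can be taken to be a finite automaton.*

With unrestricted strategies, a patient player loses nothing by exactness.

**Theorem 1** *If $\delta\ge R/(R+1)$, then the set of exactly $\delta$-approachable points is $\mathrm{co}(I)$.*

The point $0$ is always finitely $\delta$-approachable, by playing $0$ forever. Any other point restricts the discount factor. Recall that an *algebraic integer* is a root of a monic polynomial with integer coefficients. If its minimal polynomial has roots $\beta=\beta_1,\dots,\beta_d$, called its *conjugates*, then its *Mahler measure* is
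$$M(\beta)=\prod_{k=1}^d\max\{1,|\beta_k|\}.$$

**Theorem 2** *Suppose that some $y\ne0$ is finitely $\delta$-approachable. Then $1/\delta$ is an algebraic integer and $R\in\mathbb Q(\delta)$. If $R$ is rational, then also*
$$M(1/\delta)\le\frac{R+1}{R-1}.$$

In particular, only $0$ is finitely $\delta$-approachable when $\delta>1/2$ is rational. When $R$ is transcendental, this is so for every $\delta$.

Our main result shows that the bound in Theorem 2 is sharp. The action set in conditions 2 and 3 may depend on $\delta$ and $R$.

**Theorem 3** *Let $R\ge4$ be an integer and $\delta\in(0,1)$. The following conditions are equivalent:*

1. *$1/\delta$ is an algebraic integer and $M(1/\delta)<(R+1)/(R-1)$.*
2. *For some $I$, some $y\neq0$ is finitely $\delta$-approachable.*
3. *For some $I$, every rational $y\in[-1,1]$ is finitely $\delta$-approachable.*

Lehmer (1933) asked whether Mahler measures greater than 1 can be arbitrarily close to 1. *Lehmer's conjecture* says that they cannot; see Smyth (2008). Since $(R+1)/(R-1)$ decreases to 1, Theorem 3 yields the following.

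**Corollary 1** *The following statements are equivalent:*

1. *There is $c>1$ such that $M(\beta)\ge c$ for every real algebraic integer $\beta>1$.*
2. *There is an integer $R\ge4$ such that, for every $I$ and $\delta$, only $0$ is finitely $\delta$-approachable.*

The smallest known measure above 1 is attained by Lehmer's number $\lambda=1.17628\ldots$. It is the largest real root of
$$z^{10}+z^9-z^7-z^6-z^5-z^4-z^3+z+1,$$
and $M(\lambda)=\lambda$. We have $14/12<\lambda<13/11$. Hence, for $R=12$, the conditions of Theorem 3 hold at $\delta=1/\lambda$. For $R=13$, any discount factor satisfying them would break Lehmer's record.

A similar link holds for the fixed action set $I=\{0,1\}$. A *Salem number* is a real algebraic integer greater than 1 whose other conjugates have modulus at most 1, with equality for at least one of them.

**Theorem 4** *Let $I=\{0,1\}$ and let $R\ge3$ be an integer. There is $\delta_R<1$ such that, if $\delta\ge\delta_R$ and $1/\delta$ is a Salem number, then every rational $y\in(0,1)$ is finitely $\delta$-approachable.*

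Salem numbers are conjectured to be bounded away from 1 (see Nguyen (2026)), so no $\delta$ may meet this hypothesis. The purpose of Theorem 4 is the reduction. To exclude all exceptional discount factors near 1, for even one integer $R$, would be to prove that conjecture.

## A Appendix

Throughout, $\beta=1/\delta$. When $\beta$ is algebraic, an *embedding* is a field embedding $\sigma:\mathbb Q(\beta)\to\mathbb C$. Distinct embeddings send $\beta$ to distinct conjugates. We write $e=(1,\dots,1)^\top$ and use $^*$ for the conjugate transpose.

### A.1 Lemmas

Call $V\subset\mathbb R$ *invariant* if there is a function $\gamma:V\to I$ such that
$$\beta(w-\gamma(w)j)\in V\quad\text{for all }w\in V\text{ and }j\in J.$$

**Lemma 1** *A point $y$ is exactly $\delta$-approachable if and only if $y/(1-\delta)$ belongs to a bounded invariant set. It is finitely $\delta$-approachable if and only if $y/(1-\delta)$ belongs to a finite invariant set.*

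**Proof.** Let $V$ be a bounded invariant set containing $w_0=y/(1-\delta)$. Use $V$ as the set of states and start at $w_0$. In state $w$, play $\gamma(w)$ and, after the signal $x$, move to $\beta(w-x)$. Transitions after signals that cannot occur are arbitrary. Along each play,
$$w_0=\sum_{t=1}^T\delta^{t-1}x_t+\delta^Tw_T,$$
and the last term tends to zero. The strategy is a finite automaton if $V$ is finite.

Conversely, let $f$ be as in Definition 1 and let player 2 mix uniformly in every period. For each history $h=(x_1,\dots,x_T)$ of positive probability, put
$$w(h)=\beta^T\Big(w_0-\sum_{t=1}^T\delta^{t-1}x_t\Big).$$
Conditional on $h$, the sum $\sum_{t\ge1}\delta^{t-1}x_{T+t}$ equals $w(h)$ almost surely. So the set $V$ of these numbers is bounded. If $i$ is in the support of $f(h)$, then $(h,ij)$ has positive probability for each $j$, and $w(h,ij)=\beta(w(h)-ij)$. Thus $V$ is invariant. If $f$ is a finite automaton, the conditional distribution of the sum depends only on the state at $h$, and so $V$ is finite. ■

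The next lemma is the Riccati identity for minimum-energy control. We include a proof.

**Lemma 2** *Let $\mu_1,\dots,\mu_m$ be distinct complex numbers of modulus greater than 1. Put $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_m)$ and $\mu=\prod_k|\mu_k|$. There are a norm $\|\cdot\|$ and a linear functional $\ell$ on $\mathbb C^m$ such that*
$$\|\Lambda(z-xe)\|^2=\|z\|^2-|x|^2+\mu^2|x-\ell(z)|^2\tag{1}$$
*for all $z\in\mathbb C^m$ and $x\in\mathbb C$. Moreover, $\ell(z)$ is real if some permutation $\pi$ satisfies $\bar\mu_k=\mu_{\pi(k)}$ and $\bar z_k=z_{\pi(k)}$ for all $k$.*

**Proof.** Let $\Sigma=\sum_{t\ge0}(\Lambda^{-t}e)(\Lambda^{-t}e)^*$. By the Vandermonde determinant, the vectors $\Lambda^{-t}e$ span $\mathbb C^m$, so $\Sigma$ is positive definite. Define
$$\|z\|^2=z^*\Sigma^{-1}z,\qquad \ell(z)=e^*\Sigma^{-1}z,\qquad \kappa=\ell(e)=\|e\|^2.$$
We have $\Sigma-ee^*=\Lambda^{-1}\Sigma(\Lambda^{-1})^*$. Taking determinants gives $1-\kappa=\mu^{-2}$. Taking inverses gives, by the Sherman–Morrison formula,
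$$\|\Lambda z\|^2=\|z\|^2+\mu^2|\ell(z)|^2.$$
Hence the left-hand side of (1) equals
$$\|z\|^2-2\,\mathrm{Re}(\bar x\ell(z))+\kappa|x|^2+\mu^2|\ell(z)-\kappa x|^2.$$
Expanding and using $\mu^2\kappa=\mu^2-1$ yields (1). For the last claim, complex conjugation permutes the indices of $\Sigma$ and $z$ by $\pi$, which leaves $e^*\Sigma^{-1}z$ unchanged. ■

**Lemma 3** *Let $\beta$ be an algebraic integer, $w_0\in\mathbb Q(\beta)$ and $C>0$. Suppose that each element of $V$ is obtained from $w_0$ by finitely many steps $w\mapsto\beta(w-x)$ with $x\in\mathbb Z$ and $|x|\le C$. If $\sigma(V)$ is bounded for each embedding with $|\sigma(\beta)|\ge1$, then $V$ is finite.*

**Proof.** If $|\sigma(\beta)|<1$, then $|\sigma(w)|\le|\sigma(w_0)|+C/(1-|\sigma(\beta)|)$ on $V$. So every embedding is bounded on $V$. Choose $q\in\mathbb N$ with $qw_0\in\mathbb Z[\beta]$. Then $qV\subseteq\mathbb Z[\beta]$. The characteristic polynomials of the elements of $qV$ have a fixed degree and bounded integer coefficients, so there are finitely many of them. ■

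### A.2 Proof of Theorem 1

Player 2 can always choose $j=1$, so no point outside $\mathrm{co}(I)$ is exactly $\delta$-approachable. By Lemma 1, it remains to show that $\mathrm{co}(I)/(1-\delta)$ is invariant.

Let $K=\max I$ and $0\le w\le K/(1-\delta)$. If $w\ge RK$, choose $\gamma(w)=K$. Then, for each $j$,
$$0\le\beta(w-Kj)\le\beta\Big(\frac K{1-\delta}-K\Big)=\frac K{1-\delta}.$$
If $w<RK$, choose $\gamma(w)=0$. Then $0\le\beta w\le K/(1-\delta)$ because $R\le\delta/(1-\delta)$. Negative $w$ are treated symmetrically, with $\min I$ in place of $K$. ■

### A.3 Proof of Theorem 2

By Lemma 1, there is a finite invariant set $V$ with a nonzero element. Let $\gamma$ be the associated function.

(I) *$\beta$ is an algebraic integer.*

Let $E$ be the additive group generated by $V$. For each $w\in V$,
$$\beta w=2\beta(w-\gamma(w))-\beta(w-2\gamma(w))\in E.$$
Thus multiplication by $\beta$ maps a nonzero, finitely generated subgroup of $\mathbb R$ into itself. It follows that $\beta$ is an eigenvalue of an integer matrix.

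(II) *$V\subset\mathbb Q(\beta)$ and $R\in\mathbb Q(\beta)$.*

Start from any $w_0\in V$ and let $w_{t+1}=\beta(w_t-\gamma(w_t))$. This sequence is eventually periodic, so $w_0=\sum_{t\ge0}\delta^t\gamma(w_t)\in\mathbb Q(\beta)$. Next, an element $w$ of $V$ of largest modulus has $\gamma(w)\ne0$, since $\beta w\notin V$. As $\beta(w-\gamma(w)R)\in V$, we get $R\in\mathbb Q(\beta)$.

(III) *If $R$ is rational, then $M(\beta)\le(R+1)/(R-1)$.*

Let $\sigma_1,\dots,\sigma_m$ be the embeddings with $|\sigma_k(\beta)|>1$. They include the identity. Put $z(w)=(\sigma_k(w))_k$ and apply Lemma 2 with $\mu_k=\sigma_k(\beta)$, so that $\mu=M(\beta)$. Each signal $x$ is rational, and therefore
$$z(\beta(w-x))=\Lambda(z(w)-xe).$$

Among the maximizers of $\|z(\cdot)\|$ on $V$, let $w$ have the largest modulus. Then $w\neq0$. Put $i=\gamma(w)$. If $i=0$, then $\beta w\in V$ and (1) shows that $\beta w$ is also a maximizer, contrary to the choice of $w$. So $i\ne0$.

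By maximality and (1), we have $M(\beta)\,|ij-\ell(z(w))|\le|i|j$ for each $j\in J$. Taking $j=R$ and $j=1$,
$$|i|(R-1)\le|iR-\ell(z(w))|+|i-\ell(z(w))|\le\frac{|i|(R+1)}{M(\beta)}.$$
Dividing by $|i|$ gives the bound. ■

### A.4 Proof of Theorem 3

Condition 3 clearly implies condition 2. By Theorem 2, condition 2 implies condition 1 with a weak inequality. Up to sign, $M(\beta)$ is the product of the conjugates outside the unit circle, so it is an algebraic integer. It cannot equal $(R+1)/(R-1)$, which is a rational number strictly between 1 and 2. Thus condition 1 holds.

Now assume condition 1. Let $\sigma_1,\dots,\sigma_m$ be the embeddings with $|\sigma_k(\beta)|\ge1$, and put $z(w)=(\sigma_k(w))_k$ for $w\in\mathbb Q(\beta)$. Choose $\rho\in(0,1)$ such that
$$\mu:=\rho^{-m}M(\beta)\le\frac{R+1}{R-1},$$
and apply Lemma 2 with $\mu_k=\sigma_k(\beta)/\rho$. For each integer $x$,
$$z(\beta(w-x))=\rho\Lambda(z(w)-xe).$$

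Our set of embeddings is closed under complex conjugation, so $\ell(z(w))$ is real. Define
$$c(w)=\frac{R+1}{2R}\,\ell(z(w)),\qquad\gamma(w)=\lfloor c(w)\rfloor.$$
For $1\le j\le R$,
$$|c(w)j-\ell(z(w))|=|c(w)|\,\Big|j-\frac{2R}{R+1}\Big|\le\frac{R-1}{R+1}\,|c(w)j|.$$
It follows from (1) that $\|\Lambda(z(w)-c(w)je)\|\le\|z(w)\|$. Allowing for the rounding, each successor $w'=\beta(w-\gamma(w)j)$ satisfies
$$\|z(w')\|\le\rho\|z(w)\|+R\|\Lambda e\|.\tag{2}$$

Let $y\in[-1,1]$ be rational. Let $V_y$ consist of $y/(1-\delta)$ and all its iterated successors. By (2), each $w\in V_y$ satisfies
$$\|z(w)\|\le\max\Big\{\Big\|z\Big(\frac1{1-\delta}\Big)\Big\|,\ \frac{R\|\Lambda e\|}{1-\rho}\Big\}.$$
Hence $|\gamma|\le K$ on $V_y$ for an integer $K$ that does not depend on $y$. The set $V_y$ is invariant for $I=\{-K,\dots,K\}$, and it is finite by Lemma 3. Lemma 1 gives condition 3. ■

### A.5 Proof of Theorem 4

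Let
$$n=44R,\qquad L=n+2Rn^2,\qquad\delta_R=2^{-1/L},\qquad\bar x=16R/L,\qquad\bar w=\bar x/(1-\delta).$$
Player 1 keeps track of a number $w$, which starts at $y/(1-\delta)$ and becomes $\beta(w-x)$ after the signal $x$. Call $w$ *central* if $|w-\bar w|\le5R$. We construct a pure strategy under which only finitely many values of $w$ can occur. These values form an invariant set, so Lemma 1 then applies.

(I) *Player 1 can make $w$ central within a bounded number of periods.*

If $w$ starts below the central interval, he plays $0$. Until the interval is reached, each period raises $w$ by $\beta(1-\delta)w\in[y,2]$. If $w$ starts above it, he plays $1$. Each period then lowers $w$ by $\beta(j-(1-\delta)w)\in[1-y,2R]$. Neither step can jump over the interval.

(II) *Consider a block of periods $0,\dots,L-1$. Let $v$ and $v'$ be the values of $w-\bar w$ before and after it, and suppose that $|v|\le5R$. Given a sign, and real numbers $r_0,\dots,r_{L-1}$ with sum zero, player 1 can ensure that $v'$ has that sign, that $1\le|v'|\le5R$, and that $\sum_tx_tr_t\ge\frac12\max_tr_t$.*

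The updating rule gives
$$\delta^Lv'=v+\sum_{t<L}\delta^t(\bar x-x_t).\tag{3}$$
Let $c=5R/2$ if the sign is positive and $c=-R/2$ otherwise. Put $Q=v+\bar x\sum_{t<L}\delta^t-c$. Since $\delta^L\ge1/2$, we have $0<Q<22R$.

Let $P$ be a set of $n$ periods with the largest values of $r_t$, and let $t^*\in P$ attain the maximum $r^*\ge0$. Player 1 plays $1$ at $t^*$, and at each other $t\in P$ for which $\sum_{s<t}\delta^sx_s<Q$. In all other periods he plays $0$.

Each play of $1$ adds between $1/2$ and $R$ to $\sum_t\delta^tx_t$. Since $n/2>Q$, it follows that
$$Q\le\sum_{t<L}\delta^tx_t<Q+2R.$$
By (3), $\delta^Lv'\in(c-2R,c]$. This proves the claims about $v'$.

For $t\in P$, we have $0=\sum_sr_s\le nr^*+(L-n)r_t$, and so $r_t\ge-r^*/(2Rn)$. Therefore
$$\sum_tx_tr_t\ge r^*-nR\,\frac{r^*}{2Rn}=\frac{r^*}2,$$
which completes this step.

Now let $\sigma_1,\dots,\sigma_m$ be the embeddings with $|\sigma_k(\beta)|=1$. Put $z(w)=(\sigma_k(w))_k$ and $\Lambda=\mathrm{diag}(\sigma_k(\beta))$. Let $Z$ be the real span of $z(\mathbb Q(\beta))$, with the Euclidean norm $|\cdot|$. The matrix $\Lambda$ is unitary and preserves $Z$. For $z\in Z$, the numbers $a_t=e^*\Lambda^tz$ are real.

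(III) *There is $N\in\mathbb N$ such that, starting in period $0$ from any central $w\in\mathbb Q(\beta)$, with $z=z(w)$, player 1 can ensure that $w$ is central after $NL$ periods and that $\sum_{t<NL}x_ta_t\ge|z|$.*

For each $b\ge0$, write
$$a_{bL+t}=p_b\delta^t+r_{b,t}\qquad(0\le t<L),$$
where $p_b$ is chosen so that $\sum_tr_{b,t}=0$. Both $p_b$ and $r_{b,t}$ are linear in $z$. Define
$$\psi_b(z)=\tfrac12\max_tr_{b,t}+|p_{b+1}-\delta^Lp_b|\ge0.$$
In block $b$, player 1 applies (II) with the numbers $r_{b,t}$ and the sign of $p_{b+1}-\delta^Lp_b$ (either sign if this is zero). Let $v_b$ be the value of $w-\bar w$ at the start of that block. By (3), the sum of $(x_t-\bar x)a_t$ over the block is at least
$$\tfrac12\max_tr_{b,t}+p_b(v_b-\delta^Lv_{b+1}).$$
Summing over blocks and regrouping gives
$$\sum_{t<NL}x_ta_t\ge\sum_{b<N}\psi_b(z)+\Big(\bar x\sum_{t<NL}a_t+p_0v_0-p_Nv_N\Big).\tag{4}$$
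The matrix $\Lambda$ is unitary, $1$ is not one of its eigenvalues, and $|v_b|\le5R$. Hence the term in parentheses is at least $-C|z|$, with $C$ independent of $N$ and $z$.

The function $\Psi=\psi_0+\dots+\psi_{m-1}$ is continuous and positively homogeneous on $Z$. If $\Psi(z)=0$, then $a_t=p_0\delta^t$ for all $t<mL$. The $m+1$ numbers $\delta,\sigma_1(\beta),\dots,\sigma_m(\beta)$ are distinct, so the Vandermonde determinant gives $z=0$. Thus $\Psi(z)\ge\alpha|z|$ on $Z$ for some $\alpha>0$.

Since $\psi_b(z)=\psi_0(\Lambda^{bL}z)$, the first sum on the right of (4) is at least $(N/m)\alpha|z|$ whenever $m$ divides $N$. It suffices to take such an $N$ with $N\alpha/m\ge C+1$.

(IV) *Only finitely many values of $w$ can occur if player 1 applies (I) and then repeats (III).*

One application of (III) replaces $z$ by
$$z'=\Lambda^{NL}\Big(z-\sum_{t<NL}x_t\Lambda^{-t}e\Big).$$
Therefore $|z'|^2\le|z|^2-2|z|+m(NLR)^2$. So $|z|$ is bounded at the ends of these rounds, uniformly over all plays, and $w$ is central at those times. The rounds and the initial phase have bounded length. Hence $w$ and $z(w)$ are uniformly bounded in all periods, and Lemma 3 concludes the proof. ■

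## B Failure of the Folk Theorem with finite automata

We now turn the results of Section 2 into results about equilibria.

**The repeated game:** The setting is that of Section B in CS. A finite game is repeated with a common discount factor $\delta$, and $U_k(f)$ is player $k$'s normalized discounted payoff under the profile $f$. The continuation of $f$ after the history $h$ is $f|h$. Players mix independently and observe realized actions. Automata are as in Section 2, except that transitions depend on the realized action profile.[^2] We write $\mathcal U$ for the set of feasible payoffs that give each player at least his mixed minmax payoff. The game is *full-dimensional* if $\mathcal U$ has nonempty interior.

[^2]: CS consider only deviations to finite automata. The distinction does not matter here. The equilibria that we construct resist all deviations, and every deviation that we use against a profile of finite automata is itself a finite automaton.

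**The stage game:** In $G(I,R)$, player 1 chooses $i\in I$ and player 2 chooses $j\in J$. Player 3 chooses $a\in I\cup\{\hat1,\hat2,\hat R\}$, that is, he either names a quantity or guesses the price. The payoffs are
$$u_1=\begin{cases}0&\text{if }i=0\text{ or }a=i,\\-3&\text{otherwise,}\end{cases}\qquad u_2=-ij,\qquad u_3=\begin{cases}0&\text{if }a=0\text{ or }a=i,\\2&\text{if }i\ne0\text{ and }a=\hat\jmath,\\-1&\text{otherwise.}\end{cases}$$
Players 1 and 3 can each guarantee $0$ by playing $0$. Moreover,
$$u_1+u_3\le0,\quad\text{with equality if and only if }a=i.\tag{5}$$
The minmax payoffs are $(0,-\max I,0)$. As in Forges, Mertens, and Neyman (1986), no feasible payoff is strictly individually rational. This makes players 1 and 3 behave like the short-run players of Fudenberg, Kreps, and Maskin (1990).

**Theorem 5** *For each $\delta$, the SPE payoffs of the repetition of $G(I,R)$ are the vectors $(0,-y,0)$ with $y$ exactly $\delta$-approachable. The payoffs of SPE in finite automata are those with $y$ finitely $\delta$-approachable.*

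Thus Theorem 3 and Corollary 1 are also statements about equilibria. In particular, Lehmer's conjecture for real algebraic integers holds if and only if there is an integer $R\ge4$ such that finite automata sustain only the payoff $0$ in $G(I,R)$, for every $I$ and $\delta$.

For $I=\{0,1\}$, it follows from (5) that $\mathcal U=\{0\}\times[-1,0]\times\{0\}$. Theorems 1, 2, 4 and 5 then give the following.

**Corollary 2** *Consider the repetition of $G(\{0,1\},R)$, where $R>2$.*

1. *If $\delta\ge R/(R+1)$, then the set of SPE payoffs is $\mathcal U$.*
2. *If $1/\delta$ is not an algebraic integer, or if $R$ is transcendental, then every SPE in finite automata has payoff $0$. The same holds if $R$ is rational and $1/\delta$ is an algebraic integer with $M(1/\delta)>(R+1)/(R-1)$.*
3. *If $R$ is an integer, $\delta\ge\delta_R$ and $1/\delta$ is a Salem number, then the payoffs of SPE in finite automata are dense in $\mathcal U$.*

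So full-dimensionality in the Folk Theorem of CS cannot be replaced by the assumption that the unrestricted Folk Theorem holds. Three cases illustrate the corollary.

For $R=\pi$, finite automata sustain only $0$ at every discount factor.

For $R=3$, payoffs are integers and all of $\mathcal U$ is subgame-perfect when $\delta\ge3/4$. Finite automata sustain only $0$ at each rational $\delta$ in this range. Yet their payoffs are dense in $\mathcal U$ at $\delta=0.7548\ldots$, where $\beta^3=\beta+1$. Indeed, the other two conjugates of $\beta$ lie inside the unit circle, so Lemma 3 applies to the rule of Section A.2 for each rational $y\in[0,1]$.

For $R=13$, finite automata sustain only $0$ at every discount factor if Lehmer's number has the least Mahler measure above 1. If instead Salem numbers accumulate at 1, then their payoffs are dense in $\mathcal U$ along a sequence $\delta\to1$.

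The example also limits what can be said under the hypothesis of CS. Finite automata may need arbitrarily more patience than unrestricted strategies.

**Theorem 6** *For each $\eta\in(0,1)$, there is a full-dimensional $3\times3\times6$ game with payoffs in $[-4,4]$ and the following properties, in the maximum norm.*

1. *If $\delta\ge4/5$, each point of $\mathcal U$ is within $2\eta$ of an SPE payoff.*
2. *If $\delta<(1-\eta)/(1+\eta)$, some point of $\mathcal U$ is at distance 1 from the payoff of every SPE in finite automata.*

### B.1 Proof of Theorem 5

Let $f$ be an SPE and $h$ any history. Both $U_1(f|h)$ and $U_3(f|h)$ are nonnegative. By (5), both are zero and $a=i$ with probability one at $h$. Since players 1 and 3 mix independently, they play the same pure action $i(h)\in I$.

Suppose that $i(h)\ne0$, and let $q$ be player 2's mixed action at $h$. Player 3's continuation payoff is always zero, so guessing the price $j$ gives him $(1-\delta)(3q_j-1)$. Hence $q_j\le1/3$ for each $j$, and $q$ is uniform.

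Put $w(h)=-U_2(f|h)/(1-\delta)$. Each $j$ that player 2 uses at $h$ is optimal for him. For such $j$,
$$w\big(h,(i(h),j,i(h))\big)=\beta\big(w(h)-i(h)j\big).$$
If $i(h)\ne0$, this covers every $j\in J$. If $i(h)=0$, it covers some $j$, and the right-hand side does not depend on $j$. Thus the numbers $w(h)$ form a bounded invariant set, which is finite if $f$ consists of finite automata. Lemma 1 gives one inclusion in each claim.

Conversely, let $V$ be a bounded invariant set containing $y/(1-\delta)$, which we take as the initial state. In state $w\in V$, players 1 and 3 play $\gamma(w)$ and player 2 mixes uniformly. If player 2 chooses $j$, the next state is $\beta(w-\gamma(w)j)$, whatever the others did.

From state $w$, every sequence of actions gives player 2 the payoff $-(1-\delta)w$. Players 1 and 3 receive $0$ in each period, and in no state does either have an action with a positive expected stage payoff. So this profile is an SPE with payoff $(0,-y,0)$. It consists of finite automata if $V$ is finite. ■

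### B.2 Proof of Theorem 6

Start from $G(\{0,1\},\pi)$ and give players 1 and 3 an extra action $\diamond$. Set
$$(u_1,u_3)=\begin{cases}(\eta,\eta)&\text{if both play }\diamond,\\(-3,0)&\text{if only player 1 does,}\\(1,-2)&\text{if only player 3 does.}\end{cases}$$
Let $u_2=0$ if player 1 plays $\diamond$, and $u_2=-ij$ otherwise.

Players 1 and 3 still guarantee $0$ by playing $0$, and the minmax payoffs are still $(0,-1,0)$. The payoffs $(0,0,0)$, $(0,-1,0)$, $(0,0,-1)$ and $(\eta,0,\eta)$ are feasible and affinely independent, and the last is strictly individually rational. So the game is full-dimensional.

Since $u_1+u_3\le2\eta$, we have $\mathcal U\subseteq[0,2\eta]\times[-1,0]\times[0,2\eta]$. The profiles constructed in Section B.1 remain SPE, because a unilateral deviation to $\diamond$ has a negative stage payoff. As $4/5>\pi/(\pi+1)$, part 1 follows from Corollary 2.

In any SPE, player 1's continuation payoffs lie in $[0,2\eta]$. Playing $0$ instead of $\diamond$ raises his stage payoff by at least $1-\eta$. If $\delta<(1-\eta)/(1+\eta)$, then $(1-\delta)(1-\eta)>2\eta\delta$, so he does not play $\diamond$ after any history. On the remaining action profiles (5) holds, and the first part of Section B.1 applies unchanged. By Lemma 1 and Theorem 2, every SPE in finite automata has payoff $0$. This is at distance 1 from $(0,-1,0)\in\mathcal U$. ■

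## C Two-person games at a fixed discount factor

The games in Section B rely on ties in payoffs. In this section we show that, at a fixed discount factor, finite automata can fail to approximate SPE payoffs generically. Thus the theorem of Kalai and Stanford (1988) does not extend to exact equilibria, even for almost all $2\times2$ games.

Let $\mathcal O$ be the open set of games whose eight payoffs each differ by less than $0.01$ from those below. Player 1 chooses the row.

| | $T$ | $B$ |
|---|---|---|
| $T$ | $1,\ 0$ | $0,\ -1$ |
| $B$ | $0,\ -5$ | $1,\ 3$ |

In each of these games, $(T,T)$ and $(B,B)$ are Nash equilibria. Each game is full-dimensional, since its feasible set has nonempty interior and $u(B,B)$ is strictly individually rational.

**Theorem 7** *Let $\delta\in[1/3,2/5]$. For every game in $\mathcal O$, some SPE gives player 1 a payoff in $[0.74,0.76]$. For Lebesgue almost every game in $\mathcal O$, no SPE in finite automata gives him a payoff in $(0.71,0.79)$.*

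**Proof.** Write $\theta=u_2(T,B)$.

(I) *Construction of the SPE.*

The number
$$\zeta=\frac{1-\delta}{\delta}\cdot\frac{u_2(T,T)-\theta}{u_2(B,B)-u_2(T,T)}$$
lies in $(0,1)$. Since $\delta\ge1/3$, the three intervals $(1-\delta)d+\delta[-1,1]$, with $d\in\{-1,0,1\}$, cover $[-1,1]$. Iterating, we can write $\zeta=(1-\delta)\sum_{t\ge1}\delta^{t-1}d_t$ with $d_t\in\{-1,0,1\}$.

In period 1, player 1 plays $T$, and player 2 plays $B$ with probability $q=1/(4(1-\delta))\le5/12$. Later play depends only on player 2's first action. If it was $B$, then $(B,B)$ is played in the periods $t+1$ with $d_t=1$. If it was $T$, then $(B,B)$ is played in the periods $t+1$ with $d_t=-1$. In all other periods, $(T,T)$ is played.

From period 2 on, play is a fixed sequence of stage equilibria. In period 1, player 2 is indifferent by the definition of $\zeta$, and $T$ is optimal for player 1 because $q\le5/12$. Player 1's payoff is within $0.01$ of $(1-\delta)(1-q)+\delta=3/4$.

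(II) *Restrictions that hold in every SPE.*

Player 1 guarantees $0.49$ by mixing uniformly, and player 2 guarantees $-1.01$ by playing $B$. Their continuation payoffs therefore lie in $[0.49,1.01]$ and $[-1.01,3.01]$. As $\delta/(1-\delta)\le2/3$, these can offset a difference in stage payoffs of at most $0.35$ for player 1 and $2.68$ for player 2. Hence the following hold at each history.

(a) If player 2 does not mix, then player 1 matches his action.

(b) If player 1 plays $B$ for sure, then so does player 2.

(c) Holding continuation payoffs fixed, player 2's total payoff from column $T$ is increasing in the probability of row $T$, and his total payoff from column $B$ is decreasing in it.

If player 2 does not mix in period 1, then (a) gives
$$U_1\ge0.99(1-\delta)+0.49\delta\ge0.79.$$
If both players mix, then both rows are optimal, and one of them has an expected stage payoff of at most $0.51$. In that case,
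$$U_1\le0.51(1-\delta)+1.01\delta\le0.71.$$
By (b), a payoff in $(0.71,0.79)$ therefore requires that, in period 1, player 1 plays $T$ for sure and player 2 mixes.

(III) *For almost every game, no SPE in finite automata begins in this way.*

Represent a profile of finite automata by a common finite set $S$ of states, each reached by some history, an initial state $s^0$, and a transition function $\tau$. For $s\in S$, let $P(s)$ be the set of all mixed actions of player 1 if he mixes at $s$. Otherwise, let $P(s)$ contain only his pure action at $s$. Up to relabeling, there are countably many structures $(S,s^0,\tau,P)$. Fix one.

Define $\Phi:\mathbb R^S\to\mathbb R^S$ by
$$(\Phi W)(s)=\min_{p\in P(s)}\ \max_{j\in\{T,B\}}\ \sum_ip_i\big[(1-\delta)u_2(i,j)+\delta W(\tau(s,i,j))\big].$$
This is a monotone contraction with modulus $\delta$, and its fixed point $W$ is continuous in the payoffs.

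In any SPE with the given structure, player 2's continuation payoffs equal $W$. Indeed, where player 1 does not mix, the fixed point equation says that player 2 best responds. Where player 1 mixes, player 2 mixes too, by (a), so both columns give him his equilibrium payoff. By (c), player 1's equilibrium action then attains the minimum.

If player 1 plays $T$ and player 2 mixes at $s^0$, it follows that
$$(1-\delta)\big(\theta-u_2(T,T)\big)+\delta\big(W(\tau(s^0,T,B))-W(\tau(s^0,T,T))\big)=0.\tag{6}$$

Raise $\theta$ by $\Delta>0$ and keep the other seven payoffs fixed. Each coordinate of $\Phi$ rises by between $0$ and $(1-\delta)\Delta$, so each coordinate of $W$ rises by between $0$ and $\Delta$. The left-hand side of (6) therefore rises by at least $(1-2\delta)\Delta>0$.

Thus the games satisfying (6) form a closed set that meets each line parallel to the $\theta$-axis at most once. By Fubini's theorem, this set is null. The union of these sets over all structures is null as well. ■
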